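# The Noise-Free Dynamics of ReLU State Space Models Are Determined by the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear state space models are fitted with their noise switched on and interpreted with it switched off. The learned transition function is iterated to display fixed points, limit cycles and forecasts. We prove that, for ReLU networks with Gaussian noise, what these objects predict about the observations is determined by the law of the observed trials. The observation may be a single channel, and no genericity, injective decoder or knowledge of the latent dimension is required.

The main result is a rigidity theorem. If two continuous piecewise affine functions of Gaussian vectors have the same law, then they have the same law at every noise level, including zero. It follows that equivalent dissipative models have the same recurrent signals and the same visible topological entropy. Under observability and nondegenerate noise, their global attractors are conjugate. For analytic transition functions the situation is the opposite: the noise-free dynamics can be changed arbitrarily without changing the law of the data.

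## 1 Introduction

A voltage trace records one coordinate of an excitable cell whose state has several. A common way to study the missing coordinates is to fit a state space model whose transition and emission functions are neural networks. Moretti et al. (2019) do this with a Smoothed Variational Objective (SVO) built from Sequential Monte Carlo. They report that the learned transition function reproduces the Fitzhugh-Nagumo limit cycle from a one-dimensional signal. They also compare latent dimensions by iterating this function for $k$ steps and scoring the forecast.

These conclusions concern the model with its noise removed, whereas the likelihood sees only the model with its noise present. A stable system driven by noise can look oscillatory or chaotic. The latent dimension is also unknown, so a fitted model may have spare coordinates in which to store and reshape noise. Even a perfect fit therefore leaves a basic question open. Must its noise-free dynamics be those of the system that generated the data?

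We answer this question for ReLU networks of arbitrary depth and width. The contributions are as follows.

1. The output law of a ReLU network at one Gaussian noise level determines its output law at all levels (Theorem 1). There is no condition on the network.
2. Dissipative exact fits with nondegenerate initial covariance have the same recurrent noise-free signals, in any latent dimension. If the true system is observable and has nondegenerate process noise, every such fit contains an invariant set that maps onto the whole true attractor (Theorem 2).
3. Forecasts launched from the most probable path given the past are identical for all exact fits (Theorem 3). Forecasts launched from smoothed states can instead be made almost perfect without changing the likelihood (Proposition 4).
4. For analytic transition functions, the law of the data places no restriction on the noise-free dynamics (Proposition 5).

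Section 2 reviews earlier work. Section 3 defines the models and states the rigidity theorem. Section 4 gives the consequences for learned dynamics, and Section 5 concludes. Proofs are in the Appendix.

## 2 Related Work

Particle objectives for learning state space models were introduced by Maddison et al. (2017), Le et al. (2018) and Naesseth et al. (2018). SVO adds a proposal that sees the whole trial and shares its transition with the model. These methods address how to approach the likelihood. Our question is what the likelihood determines once it is reached.

Identifiability results for deep latent variable models generally require the latent state to be recoverable from the decoded signal, at least locally. Kivva et al. (2022) treat piecewise affine decoders with Gaussian mixture priors under weak injectivity. Balsells-Rodas et al. (2024) extend this to switching dynamics, and Tolle et al. (2026) treat smooth injective decoders. Wu (2026) allows many-to-one piecewise affine maps whose individual pieces are invertible. Chen et al. (2024) assume that the state is a function of a window of observations. These results identify more of the latent model than ours do, under hypotheses that exclude a scalar view of a state driven by multidimensional noise.

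Delay embedding (Takens, 1981; Sauer et al., 1991) reconstructs deterministic dynamics from a generic observable. Botvinick-Greenhouse et al. (2024) obtain conjugacy of deterministic systems from their invariant measures in delay coordinates. The stochastic version of Stark et al. (2003) gives embeddings that depend on the realized noise. We start from the law of a noisy signal and recover the noise-free signals to which delay embedding applies. The noise-free part of a time series model is what Tong (1990) calls its skeleton.

The proof uses two classical ideas. Repeatedly differentiating the volume of a polyhedron produces iterated integrals indexed by flags of faces, as in the work of Schläfli and Aomoto (1977); see Koyama (2015) for Gaussian measure. Such integrals satisfy linear independence theorems (Chen, 1977; Deneufchâtel et al., 2011). The new step concerns faces that this independence cannot detect. We show that continuity of the network determines their contribution too.

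## 3 Methods

### 3.1 Preliminaries

#### 3.1.1 Piecewise Affine Maps

A map $f:\mathbb R^N\to\mathbb R^n$ is *continuous piecewise affine* (CPA) if it is continuous and is affine on each chamber of some finite hyperplane arrangement. CPA maps are Lipschitz and are closed under sums and compositions. They include all feedforward networks with ReLU, leaky ReLU, hard tanh or max units.

#### 3.1.2 State Space Models

A model $M$ has states $\mathbf z_t\in\mathbb R^{d_z}$ and observations $\mathbf x_t\in\mathbb R^{d_x}$ given by

$$
\mathbf z_1=m+\mathbf Q_0^{1/2}\xi_1,\qquad
\mathbf z_{t+1}=\psi(\mathbf z_t)+\mathbf Q^{1/2}\xi_{t+1},\qquad
\mathbf x_t=\upsilon(\mathbf z_t)+\Gamma^{1/2}\eta_t. \tag{1}
$$

The vectors $\epsilon_t=(\xi_t,\eta_t)$ are independent standard Gaussians. The maps $\psi$ and $\upsilon$ are CPA, except in Section 4.3. The covariances may be singular unless stated otherwise.

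Unrolling (1) gives $\mathbf x_{1:T}=f_T(\epsilon_{1:T})$ for a CPA map $f_T$. Running the model at *noise level* $r\ge0$ means replacing $\epsilon$ by $r\epsilon$.

A *path* is a solution of (1) for a given sequence $\epsilon$, and its *energy* is $\sum_t|\epsilon_t|^2$. The least energy needed to explain a signal is

$$
\mathcal E_T(\mathbf x_{1:T})=\min\{|\epsilon_{1:T}|^2: f_T(\epsilon_{1:T})=\mathbf x_{1:T}\}, \tag{2}
$$

with $\min\emptyset=\infty$.

Two models $M,M'$ are *$T$-equivalent* if they give the same law to $\mathbf x_{1:T}$. They are *equivalent* if this holds for every $T$. Their latent dimensions, architectures and covariances may all differ. Primes mark the objects of $M'$.

### 3.2 Changing the Noise Level

By adding unused inputs, any two networks can be given the same input dimension.

**Theorem 1.** *Let $f,g:\mathbb R^N\to\mathbb R^n$ be CPA and let $\epsilon\sim\mathcal N(0,I_N)$. Suppose that $f(\epsilon)$ and $g(\epsilon)$ have the same law. Then:*

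*(a) $f(r\epsilon)$ and $g(r\epsilon)$ have the same law for every $r\ge0$. In particular, $f(0)=g(0)$.*

*(b) On every sphere centered at the origin, $f$ and $g$ have the same distribution under the uniform measure, and the same image.*

Applied to (1), the theorem says that $T$-equivalent models remain $T$-equivalent at every noise level. Part (b) also gives

$$
\mathcal E_t=\mathcal E'_t\qquad\text{for all }t\le T. \tag{3}
$$

The two networks need not be related by a rotation of their inputs. For example, take

$$
f(\epsilon)=|\epsilon_1|,\qquad
g(\epsilon)=\begin{cases}\max(|\epsilon_1|,|\epsilon_2|),&\epsilon_1\ge\epsilon_2,\\ \min(|\epsilon_1|,|\epsilon_2|),&\epsilon_1<\epsilon_2.\end{cases}
$$

Both are CPA. They take the same two values on each pair of points exchanged by swapping the coordinates, so they have the same law. This is the classical two-point rearrangement (Baernstein & Taylor, 1976), and it can be applied repeatedly to any scalar network.

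Continuity is necessary. The indicators $\mathbf 1\{\epsilon_1>1\}$ and $\mathbf 1\{|\epsilon_1|<c\}$ have the same law for a suitable $c$, but differ at the origin.

## 4 Results for Learned Dynamics

### 4.1 Phase Portraits

Call $M$ *dissipative* if $\|\psi(\mathbf z)\|\le\rho\|\mathbf z\|+C$ for some norm, some $\rho<1$ and some $C$. A *complete orbit* is a bounded sequence $(\mathbf z_t)_{t\in\mathbb Z}$ with $\mathbf z_{t+1}=\psi(\mathbf z_t)$. Its *signal* is $(\upsilon(\mathbf z_t))_{t\in\mathbb Z}$.

The *global attractor* $\mathcal A$ is the set of points on complete orbits. It contains all fixed points and cycles, stable or not, and the orbits connecting them. Let $\mathcal B$ be the set of signals of complete orbits, with the product topology and the time shift. For a dissipative model, $\mathcal A$ and $\mathcal B$ are compact.

A *limit signal* is a pointwise limit of $t\mapsto\upsilon(\psi^{t_n+t}(\mathbf z))$ for some state $\mathbf z$ and some $t_n\to\infty$. A signal is *recurrent* if it is a limit of its own shifts by times tending to $+\infty$.

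Call $M$ *observable* if, for some $k$, the delay map

$$
\Phi_k(\mathbf z)=\big(\upsilon(\mathbf z),\upsilon(\psi(\mathbf z)),\dots,\upsilon(\psi^{k-1}(\mathbf z))\big)
$$

is injective on $\mathcal A$. This is a condition on the noise-free system only.

**Theorem 2.** *Let $M,M'$ be equivalent dissipative models with $\mathbf Q_0,\mathbf Q_0'\succ0$.*

*(a) Every limit signal of either model lies in $\mathcal B\cap\mathcal B'$. The systems $\mathcal B$ and $\mathcal B'$ have the same constant, periodic and recurrent signals, the same invariant probability measures, and the same topological entropy.*

*(b) Let $\mathcal A_0\subset\mathcal A$ and $\mathcal A_0'\subset\mathcal A'$ consist of the points on complete orbits whose signals lie in $\mathcal B\cap\mathcal B'$. These compact invariant sets contain every $\omega$-limit set of $\psi$ and of $\psi'$, respectively. If $M$ is observable, there is a continuous surjection $\pi:\mathcal A_0'\to\mathcal A_0$ such that*

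$$
\pi\circ\psi'=\psi\circ\pi,\qquad \upsilon'=\upsilon\circ\pi.
$$

*If $M'$ is also observable, then $\pi$ is a homeomorphism.*

*(c) If $M$ is observable and $\mathbf Q\succ0$, then $\mathcal A_0=\mathcal A$. In particular, if both models are observable and $\mathbf Q,\mathbf Q'\succ0$, their global attractors are topologically conjugate.*

An exact fit in this class can therefore neither invent nor lose a visible cycle. It also cannot replace visible chaos by a stable system with more noise. Injectivity of $\pi$ needs some hypothesis on $M'$, since one can always append an oscillator that does not affect the observations.

As an example, take an Euler discretization of the Fitzhugh-Nagumo system and observe $V$:

$$
V_{t+1}=V_t+h\big(G(V_t)-W_t+I\big),\qquad W_{t+1}=W_t+ha(bV_t-cW_t).
$$

Here $a,b,c>0$, and $G$ is a CPA interpolant of the cubic with a common negative slope on its two unbounded pieces. For small $h$ the map is a stable linear map plus a bounded one, so it is dissipative. The first equation recovers $W_t$ from $(V_t,V_{t+1})$, so it is observable. With nondegenerate Gaussian initial and process noise, Theorem 2 applies to its whole attractor and to exact fits of any latent dimension.

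### 4.2 Multi-Step Prediction

The $k$-step score $R_k^2$ of Moretti et al. (2019) iterates the transition function from an inferred state. It compares the decoded result with $\mathbf x_{t+k}$ and equals one when the error vanishes. What the score measures depends on how the state is inferred.

Given $\mathbf x_{1:t}$ with $\mathcal E_t(\mathbf x_{1:t})<\infty$, take a path attaining (2) and continue it without noise. Call the resulting $\hat{\mathbf x}_{t+1:T}$ a *causal forecast*. When the covariances are positive definite, the minimizing paths are the global modes of $p(\mathbf z_{1:t}\mid\mathbf x_{1:t})$.

**Theorem 3.** *Any two $T$-equivalent models have the same set of causal forecasts, for every $t<T$ and every such $\mathbf x_{1:t}$.*

Thus a score based on causal forecasts, with a common rule for ties, is exactly constant over all latent dimensions at which the fit is exact. Scores based on smoothed states behave differently.

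**Proposition 4.** *Let $M$ have positive definite covariances, and fix $k_0$. There is a constant $C$ such that, for all small $\delta>0$, some model $M_\delta$ has the following properties. It is equivalent to $M$ and has positive definite covariances. If its state at time $t$ is drawn from its exact posterior given $\mathbf x_{1:T}$ and propagated without noise, then*

$$
\mathbb E|\hat{\mathbf x}_{t+k}-\mathbf x_{t+k}|^2\le C\delta\qquad\text{whenever }k\le k_0,\ t+k\le T.
$$

This holds even when the data are white noise. A high smoothed score therefore does not by itself show that dynamics have been learned.

### 4.3 Smooth Transition Functions

**Proposition 5.** *Consider (1) with continuous $\psi,\upsilon$ and $\mathbf Q\succ0$. Let $\tilde\psi:\mathbb R^{d_z}\to\mathbb R^{d_z}$ be any continuous map. There is an equivalent model on $\mathbb R^{d_z}\times\mathbb R^{2d_z}$, with emission function $\upsilon(\mathbf z)$ and positive definite process noise, whose transition function takes values in $\mathbb R^{d_z}\times\{0\}$ and equals $\tilde\psi$ on that subspace. It is continuous, and it is real analytic if $\psi$ and $\tilde\psi$ are.*

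Among analytic models of unknown dimension, the same data are thus compatible with a fixed point, a cycle and a chaotic attractor. The results above depend on the piecewise affine structure.

### 4.4 Fitted Models

Fix an architecture and a compact set $\Theta$ of values for its weights and for $m,\mathbf Q_0,\mathbf Q,\Gamma$, with $\Gamma\succ0$ throughout. Suppose that some member of $\Theta$ is $T$-equivalent to the true model. Given $n$ independent trials of length $T$, let $\ell_n^*$ be their average true log likelihood. Let $\mathcal L_n(\theta,\phi)$ be an average variational lower bound, such as SVO.

**Corollary 6.** *Suppose that training returns $\theta_n\in\Theta$ and $\phi_n$ with $\mathcal L_n(\theta_n,\phi_n)\ge\ell_n^*-o_P(1)$. Then, in probability:*

*(a) at every noise level $r\ge0$, the fitted law of $\mathbf x_{1:T}$ converges weakly to the true one;*

*(b) for fixed $\mathbf x_{1:t}$, the distance from any fitted causal forecast to the set of true causal forecasts tends to zero.*

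The hypothesis requires the variational gap to close. We make no claim that a particular optimizer achieves this.

## 5 Conclusion

For ReLU state space models with Gaussian noise, the law of the trials determines the output of the model when its noise is rescaled or removed. This justifies reading visible cycles and chaos from an exact fit, including one with too many latent variables. The argument applies separately to each known input sequence. It also applies to Poisson counts with log rate $\upsilon(\mathbf z_t)$, because the generating function of the counts is the Laplace transform of the rates.

The results concern trials with a Gaussian initial state and give no rate of convergence. They do not cover noise multiplied by a state-dependent matrix. Whether equality of stationary laws alone is enough remains open.

## Appendix

### A. Independence of Gaussian Iterated Integrals

Let $\mathcal P=\{\alpha s+\beta s^2:\alpha,\beta\in\mathbb R\}$, and let $\mathcal P^-$ be the subset with $\beta<0$. For finite words $w$ over $\mathcal P^-$, define

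$$
I_\emptyset=1,\qquad I_{\rho w}(s)=\int_0^s e^{\rho(v)}I_w(v)\,dv.
$$

Let $\mathcal V$ be the real span of these entire functions.

**Lemma 7.** *If a finite sum $\sum_{q\in\mathcal P}e^{q}h_q$ with $h_q\in\mathcal V$ vanishes identically, then every $h_q$ vanishes.*

The proof combines Liouville's argument that the error function is not elementary with the minimal-relation argument of Deneufchâtel et al. (2011).

*Proof.* Order $\mathcal P$ by eventual dominance as $s\to+\infty$. Consider finite sums $\sum_q A_q(s)e^{q(s)}$ with real polynomial coefficients. The top term dominates at $+\infty$, so this representation is unique. These sums form a ring closed under differentiation, and top terms multiply. Let $\mathbb F$ be its fraction field, viewed as a field of meromorphic functions.

**1. Antiderivatives.** We claim that a nonzero sum $G=\sum_{\rho\in\mathcal P^-}c_\rho e^\rho$ with constant coefficients has no antiderivative in $\mathbb F$.

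Suppose that $(U/V)'=G$, so that

$$
U'V-UV'=GV^2. \tag{4}
$$

Let the top terms of $U,V,G$ be $Ae^{q_1}$, $Be^{q_2}$, $ce^{\rho}$, and put $R=A/B$. The left side of (4) has no exponent above $q_1+q_2$. Its coefficient at that exponent is

$$
B^2\big(R'+(q_1-q_2)'R\big). \tag{5}
$$

The right side has top term $cB^2e^{\rho+2q_2}$.

If $q_1=q_2$, then (5) must vanish because $\rho$ is below $0$ in the order, so $R$ is constant. Replace $U$ by $U-RV$. This is nonzero since $G\ne0$, and it has a lower top exponent. We may therefore assume $q_1\ne q_2$.

Now (5) is nonzero, because $R'/R\to0$ at infinity while $(q_1-q_2)'$ is a nonzero polynomial. Comparing top terms gives $q_1-q_2=\rho$ and $R'+\rho'R=c$. A complex pole of $R$ would give a pole of higher order on the left, so $R$ is a nonzero polynomial. The left side then has degree $\deg R+1\ge1$, a contradiction.

**2. The $I_w$ are linearly independent over $\mathbb F$.** Otherwise choose a nontrivial relation $\sum_w\kappa_wI_w=0$. Take its maximal word length $L$ as small as possible, and then its number of words of length $L$ as small as possible. Clearly $L\ge1$. Normalize it so that $\kappa_{\rho_0w_0}=1$ for one word $\rho_0w_0$ of length $L$. Differentiation gives

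$$
\sum_w\Big(\kappa_w'+\sum_\rho\kappa_{\rho w}e^\rho\Big)I_w=0.
$$

This relation has fewer words of length $L$, so all its coefficients vanish. Hence $\kappa_w$ is constant when $|w|=L$, and $-\kappa_{w_0}'=\sum_\rho\kappa_{\rho w_0}e^\rho$. This contradicts Step 1.

**3. Conclusion.** Write $h_q=\sum_wc_{q,w}I_w$ with real coefficients. Step 2 gives $\sum_qc_{q,w}e^q=0$ for each $w$, so every $c_{q,w}$ is zero. $\square$

### B. Proof of Theorem 1

By the Cramér-Wold device, it suffices to prove (a) for scalar $f$ and $g$. For each of them, fix a hyperplane arrangement on whose chambers it is affine. Faces are closed, and chambers count as faces. Write $\varphi_j$ for the standard Gaussian density in dimension $j$, and $\varphi=\varphi_1$. The variable $u>0$ is the inverse noise level, and $s\in\mathbb R$.

**1. Faces.** Let $E$ be a face for $f$; the definitions for $g$ are the same. Let $L_E$ be its direction space, and let $p_E\perp L_E$ be the point of its affine hull nearest the origin. Write

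$$
f(p_E+y)=\mu_E+a_E\cdot y\qquad\text{for }y\in E-p_E,
$$

with $a_E\in L_E$. By continuity, these data do not depend on the chamber from which $E$ is approached. With $j=\dim E$, define

$$
q_E(u,s)=-\tfrac12|p_E|^2u^2+\mu_Eus+\tfrac12|a_E|^2s^2,\qquad
h_E(u,s)=\int_{E-p_E}u^j\varphi_j(uy-sa_E)\,dy.
$$

For a vertex, $h_E=1$. A chamber $P$ has $p_P=0$, and completing the square gives

$$
\mathbb E\,e^{us f(\epsilon/u)}=\sum_{\text{chambers }P}e^{q_P(u,s)}h_P(u,s). \tag{6}
$$

Let $F$ be a facet of $E$, with outward unit normal $\nu\in L_E$. Put $c=\nu\cdot p$ for any $p\in F$, and $b=\nu\cdot a_E$. The *letter* of the pair $(E,F)$ is the linear form

$$
\lambda_{EF}(u,s)=cu-bs.
$$

Since $p_F=p_E+c\nu$, $a_F=a_E-b\nu$ and $\mu_F=\mu_E+cb$, we have

$$
q_F=q_E-\tfrac12\lambda_{EF}^2. \tag{7}
$$

The $u$-derivative of the integrand of $h_E$ is the $y$-divergence of $u^{j-1}\varphi_j(uy-sa_E)\,y$. Its $s$-derivative is the divergence of $-u^{j-1}\varphi_j(uy-sa_E)\,a_E$. On the facet $F$, the normal component of $uy-sa_E$ is $\lambda_{EF}$. The divergence theorem applies by Gaussian decay and gives

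$$
dh_E=\sum_{\text{facets }F\text{ of }E}\varphi(\lambda_{EF})\,h_F\,d\lambda_{EF}. \tag{8}
$$

At $u=1$, only letters with $b\ne0$ contribute to the $s$-derivative, and

$$
\varphi(c-bs)=\varphi(c)\,e^{cbs-b^2s^2/2}. \tag{9}
$$

Induction on dimension therefore shows that $h_E(1,\cdot)\in\mathcal V$.

**2. Flags and types.** Call a form $cu-bs$ *moving* if $b>0$, and *frozen* if $b=0$ and $c>0$. Call it *normalized* in either case. Every nonzero form is $\pm$ a unique normalized form. Frozen letters are the difficulty: they affect the dependence on $u$, but differentiation in $s$ does not see them.

A *type* of length $m$ is a sequence $\omega=(q_0,\dots,q_m)$ of quadratic forms in $(u,s)$ such that $q_0$ has no $u^2$ term and

$$
q_{i-1}-q_i=\tfrac12\ell_i^2\qquad(1\le i\le m)
$$

for normalized forms $\ell_i=c_iu-b_is$. These forms are determined by $\omega$. Write $\omega\ell$ for the type obtained by appending $q_m-\ell^2/2$.

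A *flag* is a chain $E_0\supset\dots\supset E_m$ in which $E_0$ is a chamber and each face is a facet of the previous one. If its letters $\lambda_i=\lambda_{E_{i-1}E_i}$ are all nonzero, then by (7) it has type $(q_{E_0},\dots,q_{E_m})$, and $\lambda_i=\pm\ell_i$. Its *sign* is the product of these $m$ signs, multiplied by $-1$ if it is a flag for $g$. Summing over the flags of both functions, set

$$
H_\omega=\sum_{\text{flags of type }\omega}(\text{sign})\,h_{E_m}.
$$

Only finitely many $H_\omega$ are nonzero, and none has length above $N$. Each $H_\omega(1,\cdot)$ lies in $\mathcal V$. Zero letters contribute nothing to (8), and $\varphi$ is even, so

$$
dH_\omega=\sum_{\ell\text{ normalized}}\varphi(\ell)\,H_{\omega\ell}\,d\ell. \tag{10}
$$

**3. Two cancellation identities.** In each sum below, one entry of the type varies and all other entries are fixed. The determinant of two linear forms is that of their coefficient matrix. We claim that

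$$
\sum_{q_0}c_1\,H_{(q_0,\dots,q_m)}=0\qquad(m\ge1), \tag{11}
$$

$$
\sum_{q_i}\det(\ell_i,\ell_{i+1})\,H_{(q_0,\dots,q_m)}=0\qquad(1\le i<m). \tag{12}
$$

For (11), fix the faces $E_1,\dots,E_m$. By continuity, their quadratic forms, the letters $\lambda_2,\dots,\lambda_m$ and the function $h_{E_m}$ do not depend on $E_0$. Up to a common factor, each choice of $E_0$ contributes the coefficient of $u$ in $\lambda_{E_0E_1}$. This description includes a zero letter, which contributes zero. There are exactly two chambers containing $E_1$. Their outward normals are opposite, so their contributions cancel.

For (12), fix every face except $E_i$. Up to a common factor, each choice of $E_i$ contributes $\det(\lambda_i,\lambda_{i+1})$, again including the case of a zero letter. The face $E_{i+1}$ has codimension two in $E_{i-1}$, so there are exactly two choices.

For either choice, let $\nu$ and $\nu'$ be the two successive outward normals. They form an orthonormal basis of the plane $L_{E_{i-1}}\cap L_{E_{i+1}}^\perp$. For a fixed $p\in E_{i+1}$,

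$$
\lambda_i=\nu\cdot(up-sa_{E_{i-1}}),\qquad \lambda_{i+1}=\nu'\cdot(up-sa_{E_{i-1}}).
$$

In this plane, the tangent cone of $E_{i-1}$ along $E_{i+1}$ is a sector, and the two choices are its edges. The vector $\nu'$ points along the chosen edge toward the apex, and $\nu$ points out of the sector. The two bases have opposite orientations, so the determinants cancel.

**4. Vanishing at $u=1$.** We prove that $H_\omega(1,\cdot)=0$ by induction on the length $m$.

For $m=0$, equality of the laws and (6) give $\sum_{q_0}e^{q_0(1,s)}H_{(q_0)}(1,s)=0$. Distinct forms $q_0$ give distinct elements $q_0(1,\cdot)$ of $\mathcal P$, so Lemma 7 applies.

Let $m\ge1$ and assume the claim for length $m-1$. We use a second induction on the number $e$ of consecutive frozen letters at the end of $\omega$.

(i) *Suppose $e=0$.* Write $\omega=\omega^-\ell_m$. Differentiate $H_{\omega^-}(1,s)=0$ in $s$. By (9) and (10),

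$$
\sum_{\ell=cu-bs\text{ moving}}b\,\varphi(c)\,e^{cbs-b^2s^2/2}\,H_{\omega^-\ell}(1,s)=0.
$$

Distinct moving forms have distinct exponents. Lemma 7 gives $H_\omega(1,\cdot)=0$.

(ii) *Suppose $0<e<m$.* Put $i=m-e$. Then $\ell_i$ is moving and $\ell_{i+1}$ is frozen, so $\omega$ has a nonzero coefficient in (12). Any type $\tilde\omega$ in that sum has the same letters outside positions $i,i+1$, and

$$
\tilde\ell_i^2+\tilde\ell_{i+1}^2=\ell_i^2+\ell_{i+1}^2.
$$

If $\tilde\ell_{i+1}$ is frozen, the coefficients of $s^2$ and $us$ give $\tilde\ell_i=\ell_i$, and hence $\tilde\omega=\omega$. Every other type in the sum therefore ends in exactly $e-1$ frozen letters. Those terms vanish at $u=1$ by the second induction, so $H_\omega$ does too.

(iii) *Suppose $e=m$.* Then $c_1>0$, so $\omega$ has a nonzero coefficient in (11). For any type in that sum, $q_1+\tilde\ell_1^2/2$ has no $u^2$ term, which forces $\tilde c_1^2=c_1^2$. If $\tilde\ell_1$ is frozen, it follows that $\tilde\omega=\omega$. Every other type ends in exactly $m-1$ frozen letters, and we conclude as in (ii).

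**5. Vanishing for all $u$.** Use downward induction on length, starting above $N$. If every $H_{\omega\ell}$ vanishes identically, then (10) shows that $H_\omega$ is constant on the half-plane $u>0$. Step 4 shows that the constant is zero.

In particular, every $H_{(q_0)}$ vanishes. By (6), $f(\epsilon/u)$ and $g(\epsilon/u)$ have the same moment generating function for each $u>0$. This proves (a) for $r>0$. The case $r=0$ follows by continuity.

**6. Spheres.** Return to vector-valued $f$ and $g$, and let $\chi$ be bounded and continuous. Let $S(\rho)$ be the mean of $\chi\circ f-\chi\circ g$ over the sphere of radius $\rho$. Part (a) gives

$$
\int_0^\infty S(\rho)\rho^{N-1}e^{-u^2\rho^2/2}\,d\rho=0\qquad\text{for all }u>0.
$$

Uniqueness of Laplace transforms and continuity of $S$ give $S\equiv0$. The distributions on each sphere are therefore equal. Their supports are the images of that compact sphere, which proves (b). $\square$

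### C. Proof of Theorem 2

In a dissipative model, all paths with energy at most a given constant stay in one compact set. We use the following consequence of diagonal extraction and continuity.

$(*)$ Suppose that a sequence of time-shifted paths stays in a compact set, on time intervals that exhaust $\mathbb Z$. If the noise at each fixed time tends to zero, then a subsequence converges to a complete orbit. The signal of that orbit is the limit of the outputs.

**1. Limit signals.** Fix $\mathbf z$ and put $y_t=\upsilon(\psi^{t-1}(\mathbf z))$ for $t\ge1$. By (3),

$$
\mathcal E_T'(y_{1:T})=\mathcal E_T(y_{1:T})\le|\mathbf Q_0^{-1/2}(\mathbf z-m)|^2\qquad\text{for all }T.
$$

Take minimizing noise sequences in $M'$ and extract a coordinatewise limit as $T\to\infty$. This gives an infinite path of $M'$ with finite energy and output $y$. Its noise tends to zero as $t\to\infty$. By $(*)$, every limit of shifts of $y$ by $t_n\to\infty$ lies in $\mathcal B'$. Applying $(*)$ in $M$ shows that it also lies in $\mathcal B$. The roles of the two models can be exchanged.

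A recurrent element of $\mathcal B$ or $\mathcal B'$ is a limit signal, so it belongs to both sets. By Poincaré recurrence, an invariant probability measure is concentrated on recurrent signals. The invariant measures therefore coincide. By the variational principle, the topological entropy of a compact metric system is the supremum of the entropies of its invariant measures. This proves (a).

**2. The map $\pi$.** The complete orbits with signal in $\mathcal B\cap\mathcal B'$ form a compact shift-invariant set. Hence $\mathcal A_0$ and $\mathcal A_0'$ are compact and invariant. By $(*)$, every $\omega$-limit point lies on a complete orbit whose signal is a limit signal. It therefore lies in $\mathcal A_0$ or $\mathcal A_0'$, respectively.

If $M$ is observable, $\Phi_k$ is a homeomorphism from $\mathcal A$ onto its image. Define

$$
\pi=(\Phi_k|_{\mathcal A})^{-1}\circ\Phi_k'\qquad\text{on }\mathcal A_0'.
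$$

Whenever complete orbits $(\mathbf z_t)$ and $(\mathbf z_t')$ have the same signal, $\pi(\mathbf z_t')=\mathbf z_t$ for all $t$. Every point of $\mathcal A_0$ or $\mathcal A_0'$ belongs to such a pair of orbits. Thus $\pi$ is well defined, continuous and onto, and it satisfies both identities. If $M'$ is observable, the symmetric construction gives its inverse. This proves (b).

**3. The whole attractor.** Assume that $M$ is observable and $\mathbf Q\succ0$. Let $(\mathbf z_t)$ be a complete orbit of $M$ with signal $y$. We must show that $y\in\mathcal B'$.

Relabel time so that a trial starts at $-n$, and put

$$
V_n(t)=\mathcal E_{n+t+1}(y_{-n},\dots,y_t).
$$

By (3), this is the same in both models. It is at most $C_0=\max_{\mathbf z\in\mathcal A}|\mathbf Q_0^{-1/2}(\mathbf z-m)|^2$. We claim that, for fixed $L$,

$$
V_n(L)\le V_n(-L)+o(1)\qquad\text{as }n\to\infty. \tag{13}
$$

Let $\hat{\mathbf z}$ be a path of $M$ attaining $V_n(-L)$. Its time interval contains of order $\sqrt n$ disjoint blocks of length $\lfloor\sqrt n\rfloor$. One of them carries energy $O(n^{-1/2})$. Let $\tau_n$ be its midpoint.

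Shift both $\hat{\mathbf z}$ and $\mathbf z$ by $\tau_n$. By $(*)$, every subsequence has a further subsequence along which they converge to complete orbits with a common signal. Observability makes these orbits equal. Hence $\hat{\mathbf z}_{\tau_n}-\mathbf z_{\tau_n}\to0$.

Now follow $\hat{\mathbf z}$ up to time $\tau_n$, take

$$
\xi_{\tau_n+1}=\mathbf Q^{-1/2}\big(\psi(\mathbf z_{\tau_n})-\psi(\hat{\mathbf z}_{\tau_n})\big),
$$

and use no other noise after $\tau_n$. This path joins $(\mathbf z_t)$, has output $y$ throughout, and has energy at most $V_n(-L)+o(1)$. This proves (13).

Finally, take a path of $M'$ attaining $V_n(L)$. By time $-L$ it has spent energy at least $V_n(-L)$. By (13), we can choose $n$ so that its energy on $(-L,L]$ is at most $1/L$. Its total energy is at most $C_0$. Letting $L\to\infty$ and applying $(*)$ gives $y\in\mathcal B'$.

Thus $\mathcal A_0=\mathcal A$. The last assertion of (c) follows by symmetry and (b). $\square$

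### D. Remaining Proofs

**Proof of Theorem 3.** A path with output $\mathbf x_{1:T}$ spends at least $\mathcal E_t(\mathbf x_{1:t})$ by time $t$. Its total energy equals this value exactly when it is minimizing up to time $t$ and has no later noise. The set of causal forecasts is therefore

$$
\{\mathbf x_{t+1:T}:\mathcal E_T(\mathbf x_{1:T})=\mathcal E_t(\mathbf x_{1:t})\}.
$$

By (3), this set is the same for both models. $\square$

**Proof of Proposition 4.** We store most of the future noise in the state. Let $0<\delta<1/(k_0+1)$, and append registers $w_t^0,\dots,w_t^{k_0}\in\mathbb R^{d_z+d_x}$. Initialize them independently with $w_1^j\sim\mathcal N(0,(1-(j+1)\delta)I)$. Using a fresh standard Gaussian $\zeta$ at each occurrence, set

$$
w_{t+1}^j=w_t^{j+1}+\sqrt\delta\,\zeta\quad(j<k_0),\qquad
w_{t+1}^{k_0}=\sqrt{1-(k_0+1)\delta}\;\zeta,\qquad
e_t=w_t^0+\sqrt\delta\,\zeta.
$$

Each $e_t$ is a standard Gaussian. Different $e_t$ are built from disjoint sets of independent variables, so they are independent. Use $e_t$ as $(\xi_{t+1},\eta_t)$ in (1). The result is an equivalent CPA model with positive definite covariances.

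Its noise-free $k$-step forecast replaces $e_{t+j}$ by $w_t^j$ for $0\le j\le k$. Each difference has covariance $(j+1)\delta I$. Since $\psi$ and $\upsilon$ are Lipschitz, the forecast from the actual state has mean squared error at most $C\delta$. An exact posterior draw has the same joint law with $\mathbf x_{1:T}$ as the actual state, so it has the same error. $\square$

**Proof of Proposition 5.** We use a measure-preserving transformation of the noise, a familiar source of nonidentifiability (Hyvärinen & Pajunen, 1999). On $\mathbb R^2$, consider the vector field

$$
X(\zeta)=(1-\zeta_2^2,\ \zeta_1\zeta_2).
$$

It satisfies $\operatorname{div}X=\zeta\cdot X$, so its flow preserves the standard Gaussian measure. It conserves $\zeta_2e^{-|\zeta|^2/2}$, whose nonzero level sets are compact, and it equals $(1,0)$ on the axis $\zeta_2=0$. The flow is therefore defined for all times and is real analytic.

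Let $J(\tau,\zeta)$ be the first coordinate of the time-$\tau$ flow. Then $J(\tau,0)=\tau$, while $J(\tau,\zeta)\sim\mathcal N(0,1)$ for standard Gaussian $\zeta$ and every $\tau$. Extend $J$ coordinatewise to $\tau\in\mathbb R^{d_z}$ and $\zeta\in\mathbb R^{2d_z}$. With $B=(\mathbf Q/2)^{1/2}$, define

$$
\psi'(\mathbf z,\zeta)=\Big(\psi(\mathbf z)+B\,J\big(B^{-1}(\tilde\psi(\mathbf z)-\psi(\mathbf z)),\zeta\big),\ 0\Big).
$$

Take initial mean $(m,0)$, initial covariance $\operatorname{diag}(\mathbf Q_0,I)$ and process covariance $\operatorname{diag}(\mathbf Q/2,I)$, and keep $\Gamma$.

Each $\zeta_t$ is a standard Gaussian independent of $\mathbf z_{1:t}$. Hence $\mathbf z_{t+1}\mid\mathbf z_{1:t}\sim\mathcal N(\psi(\mathbf z_t),\mathbf Q)$, which gives equivalence. Also $\psi'(\mathbf z,0)=(\tilde\psi(\mathbf z),0)$. $\square$

**Proof of Corollary 6.** The density $p_\theta(\mathbf x_{1:T})$ is continuous in $\theta$ by dominated convergence. It is uniformly bounded above because $\Gamma\succ0$ on the compact set $\Theta$. The true density is bounded and has finite second moments, so its expected logarithm is finite. The maximizers of $\mathbb E\log p_\theta$ are therefore exactly the set $\Theta_0$ of parameters $T$-equivalent to the truth.

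Since $\mathcal L_n$ is a lower bound, the average log likelihood at $\theta_n$ is at least $\ell_n^*-o_P(1)$. We apply Wald's consistency theorem (van der Vaart, 1998, Theorem 5.14). On a compact parameter set, with a criterion that is continuous and bounded above, it states that estimators scoring within $o_P(1)$ of a population maximizer converge in probability to the set of maximizers. Thus $\operatorname{dist}(\theta_n,\Theta_0)\to0$ in probability.

The law at noise level $r$ is weakly continuous in $\theta$. By Theorem 1, it equals the true law on $\Theta_0$. This gives (a).

For (b), fix $\mathbf x_{1:t}$ and eliminate $\eta_{1:t}$ using $\Gamma\succ0$. The energy becomes a jointly continuous function of $(\theta,\xi_{1:t})$ that is at least $|\xi_{1:t}|^2$. Its minimizers are uniformly bounded over $\Theta$, and limits of minimizers are minimizers. Hence, along any sequence of parameters approaching $\Theta_0$, every limit of causal forecasts is a causal forecast of a member of $\Theta_0$. By Theorem 3, it is a true causal forecast. $\square$
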